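# Multi-Parent Mutual Information Accumulation over Static Links: Polynomial-Time Routing within a Factor $\varepsilon\ln N+O_\varepsilon(1)$, and Matching Hardness under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu and Draper found the stability region of a wireless network with static links and mutual information accumulation, assuming that a node decodes each packet from a single transmitter. With $N$ nodes, this assumption can cost a factor $(1-o(1))\ln N$ in throughput. We ask how much of the loss can be recovered efficiently, keeping decode-and-forward relaying and no coding across packets. For every fixed $\varepsilon>0$ we give a policy that stabilizes the interior of their region and also the interior of the unrestricted region divided by $\varepsilon\ln N+O_\varepsilon(1)$. The policy does not know the arrival rates. It runs in polynomial time, apart from calls to the max-weight activation routine that backpressure also needs. The guarantee cannot be improved in order: under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm approximates the unrestricted capacity within $o(\ln N)$, even for one flow under TDMA.

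**Index Terms.** Mutual information accumulation, stability region, cooperative routing, approximation algorithms, hardness of approximation.

## I. Introduction

A wireless transmission reaches many nodes that cannot decode it. With rateless codes, those nodes can store what they hear and combine it with later transmissions of the same packet by other relays. One transmission then helps several hops. This is known as mutual information accumulation (MIA).

Reference [1] brings MIA into the backpressure framework of [2]. For static links and arbitrary activation constraints, it characterizes the stability region when each packet has a single *parent*, meaning that a receiver decodes it from one transmitter. It also gives two policies that achieve this region. Several parents are excluded because the decoding options then grow exponentially.

Reference [5] treats fading networks without interference. Its policy is optimal among those that erase partial information after each hop, and a variant that keeps this information is shown to do at least as well. For a single packet, [3] solves a linear program for each decoding order. Reference [4] reduces the search to $O(2^N)$ relay sets and proposes polynomial-time heuristics, which it evaluates by simulation.

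Reference [6] studies the related minimum-energy problem with adjustable powers. It proves hardness results for its model and shows that shortest paths can be arbitrarily far from optimal. For receivers without memory, [7] proves logarithmic inapproximability of broadcast and multicast, and NP-completeness of delay-constrained unicast with MIA. We know of no earlier matching bounds on what efficient algorithms can achieve for unicast traffic with several parents.

Let $\Lambda_1$ be the region of [1], and let $\Lambda$ be the region in the same model with no limit on parents. Our contributions are as follows.

- For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that finds a cooperative route within a factor $\alpha=\varepsilon\ln N+O_\varepsilon(1)$ of the cheapest one, for arbitrary node prices.
- We build from it a policy that stabilizes the interior of $\mathrm{conv}(\Lambda_1\cup\alpha^{-1}\Lambda)$, using polynomial time and a max-weight routine. On some networks its throughput is at least $(1-o(1))/\varepsilon$ times the best possible in $\Lambda_1$.
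- Under Gap-ETH, we prove that no polynomial-time algorithm attains a factor $o(\ln N)$.

Several tools are borrowed. Routing by prices is standard; see, for example, [8]. Our table computation is a shortest-derivation problem in the sense of [9]. The policy uses batching [10], pipelining [11] and approximate separation [12], [13]. The hardness proof uses the consistency graph of [14], clause subsets as in [15], and a weighted form of the counting argument of [16]. The main new steps are Lemmas 3 and 4.

Section II gives the model and Section III describes $\Lambda$. Sections IV and V present the routing algorithm and the policy. Section VI gives the lower bound. Section VII discusses a by-product and the limitations, and Section VIII concludes. Longer proofs are in the appendices.

## II. System Model

### A. The Basic Setting

We use the model of [1]. Time is slotted and there are $N$ nodes. The link rates $r_{ij}=r_{ji}$ are fixed and lie in $\{0,1,\frac12,\dots,\frac1m\}$, with $r_{ii}=0$. The graph of positive rates is connected.

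In each slot the transmitting nodes form an *activation pattern* $s\in\mathcal S$. The family $\mathcal S$ is closed under subsets and contains all singletons. TDMA is the case in which patterns have at most one node. A *max-weight call* returns a pattern that maximizes $\sum_{i\in s}q_i$ for given weights $q$.

Packets for destination $c$ arrive at node $n\ne c$ at rate $\lambda_n^c$. Arrivals are i.i.d. over slots, with at most $A_{\max}$ per pair and slot. Buffers are unlimited and initially empty. Let $Y_n^c(t)$ count the packets of this pair delivered in the first $t$ slots. A policy is *stable* if $Y_n^c(t)/t\to\lambda_n^c$ almost surely for all pairs.

### B. Accumulation and the Policy Space

An active node $i$ sends fresh parity for one packet that it has decoded. Every node $j$ gains information $r_{ij}$ about that packet, and decodes it when its total reaches 1. Different packets are not coded together.

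The region $\Lambda$ is the closure of the rate vectors that some policy stabilizes. The region $\Lambda_1$ is defined in the same way under Assumption A3 of [1], which requires the information used in a decoding to come from one transmitter.

### C. Plans and Prices

A *plan* from $n$ to $c$ is a list of distinct nodes that starts at $n$ and ends at $c$, together with slot counts $x_i\in\{1,\dots,m\}$ for the listed nodes other than $c$. All other counts are zero. We require
$$\sum_{i\text{ before }j}x_ir_{ij}\ge1\quad\text{for every listed }j\ne n.\tag{1}$$

**Lemma 1.** *If a packet can be taken from $n$ to $c$ with node $i$ sending it $x_i'$ times, then a plan with $x\le x'$ can be computed from $x'$ in polynomial time.*

**Proof.** Start with $n$, and repeatedly list a node that satisfies (1) with counts $x'$. Induction on decoding times shows that this process can reach $c$; stop there. Remove intermediate nodes with count zero. Cap the other counts at $m$, which is harmless because $m$ slots suffice for any neighbor. ∎

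Given prices $q\ge0$, a plan costs $\sum_iq_ix_i$. Let $C_{nc}(q)$ be the least cost of a plan from $n$ to $c$. Give link $(i,j)$ the length $\ell_{ij}=q_i/r_{ij}$, with $\ell_{ij}=\infty$ when $r_{ij}=0$. Let $C^1_{nc}(q)$ be the shortest-path distance. Finally, put
$$\mathcal Q=\Big\{q\ge0:\ \sum_{i\in s}q_i\le1\text{ for all }s\in\mathcal S\Big\}.$$

## III. Network Capacity with Several Parents

For a demand vector $b\ge0$, consider the following linear program in variables $f_p\ge0$ for plans and $\tau_s\ge0$ for patterns:
$$T(b)=\min\sum_s\tau_s\quad\text{s.t.}\quad\sum_{p:\,n\to c}f_p=b_n^c\ \ \forall n,c,\qquad\sum_pf_px_i^p\le\sum_{s\ni i}\tau_s\ \ \forall i.\tag{2}$$
By duality,
$$T(b)=\max_{q\in\mathcal Q}\sum_{n,c}b_n^c\,C_{nc}(q).\tag{3}$$
Define $T_1$ by (3) with $C^1$ in place of $C$. After decomposing flows into paths and dualizing, Theorem 1 of [1] reads $\Lambda_1=\{\lambda\ge0:T_1(\lambda)\le1\}$.

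**Theorem 1.** *In the model of Section II, $\Lambda=\{\lambda\ge0:T(\lambda)\le1\}$. Moreover, every policy satisfies $T(Y(t))\le t$ for all $t$.*

**Proof.** Fix $q\in\mathcal Q$ and charge $q_i$ for each transmission by node $i$. A slot costs at most 1. By Lemma 1, each delivered packet has cost at least $C_{nc}(q)$. So (3) gives $T(Y(t))\le t$, and necessity follows on dividing by $t$. Sufficiency is proved in Appendix B. ∎

This characterization is routine, and we use it as a benchmark. The difficulty lies in computing $C_{nc}(q)$. For one flow under TDMA, the largest rate in $\Lambda$ is $\lambda^*=1/C_{nc}(\mathbf 1)$.

**Example.** Take nodes $0,\dots,N-1$ under TDMA, with one flow from $0$ to $N-1$. For large $N$, put
$$j_0=\lceil N/\ln^2N\rceil,\qquad a=\lfloor\ln j_0\rfloor,\qquad r_{ij}=\frac1{a|i-j|}.$$
Every path needs at least $a(N-1)$ slots. Now let node 0 send $aj_0$ times and each relay send once. Nodes $j\le j_0$ decode from node 0. A node $j>j_0$ collects at least $\frac1a\sum_{l<j}\frac1l\ge1$ from the relays before it. This plan uses $(1+o(1))N$ slots, so a single parent loses a factor of at least $(1-o(1))\ln N$.

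## IV. The $k$-Relay Routing Algorithm

Fix rational prices $q$ and an integer $k\ge2$. Let $\mathcal X=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$. The algorithm keeps a table $D(i,j)$ of the cheapest known ways to take a packet from $i$ to $j$.

A *$k$-relay* from $v_1$ to $v_k$ consists of nodes $v_1,\dots,v_k$, nodes $w_2,\dots,w_k$, and counts $x_1,\dots,x_{k-1}\in\mathcal X$. Nodes may repeat. For each $j\ge2$ we require
$$w_j=v_{j-1}\qquad\text{or}\qquad\sum_{l<j}x_lr_{v_lw_j}\ge1.$$
Thus $w_j$ holds the packet once $v_1,\dots,v_{j-1}$ have transmitted, and it passes the packet to $v_j$ by a route already in the table. The cost of the $k$-relay is
$$\sum_{l<k}q_{v_l}x_l+\sum_{j\ge2}D(w_j,v_j).\tag{4}$$

1. **Initialize.** Set $D(i,i)=0$ and $D(i,j)=\ell_{ij}$ for $i\ne j$.
2. **Improve.** Replace each $D(i,j)$ by the least of its current value, $\min_h[D(i,h)+D(h,j)]$, and the costs of all $k$-relays from $i$ to $j$.
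3. **Repeat.** Perform Step 2 a total of $N^2$ times. Store with each entry the total slot counts of the route that attains it.

**Lemma 2.** *For fixed $k$, the algorithm runs in polynomial time and yields, for each pair, a plan of cost at most $D(n,c)\le C^1_{nc}(q)$. The final table satisfies the triangle inequality, and $D(v_1,v_k)$ is at most (4) for every $k$-relay.*

**Proof.** Each round examines at most $N^{2k}|\mathcal X|^k$ relays, and the entries have polynomial bit length. Each finite entry is the cost of a derivation tree whose vertices are node pairs. If a pair occurs twice on a branch, replacing the upper subtree by the lower one does not raise the cost, since all terms are nonnegative. So depth $N^2$ suffices, and Step 2 leaves the final table unchanged. This gives the inequalities. Lemma 1 turns the stored counts into a plan. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $k=\exp(O(\varepsilon^{-5}))$ and $K_\varepsilon$ such that, for every network of Section II, all prices and all pairs,*
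$$D(n,c)\le\alpha\,C_{nc}(q),\qquad\alpha=\varepsilon\ln N+K_\varepsilon.$$

The proof is in Appendix A. In outline, suppose that a plan is far cheaper than $D$, and look at its most efficient part. That part must resemble the line in the Example, with its cost spread evenly and many nodes collecting information over many distance scales. Sampling $k$ of its nodes then gives a $k$-relay that improves the table, which Lemma 2 forbids.

## V. Frame-Based Control Algorithm

The policy divides time into frames of variable length.

1. **Form a batch.** Let $b$ count the packets waiting at the start of the frame. Later arrivals wait for the next frame. If $b=0$, the frame is one idle slot.
2. **Choose plans and patterns.** Solve (2) approximately by the ellipsoid method on its dual, as detailed in Appendix B. Plans come from the $k$-relay algorithm and patterns from max-weight calls. Keep a basic solution $(f,\tau)$, which has at most $N^2$ nonzero entries.
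3. **Form groups.** Put $R=\lceil(1+\sum_s\tau_s)^{1/2}\rceil$. Assign the packets to plans so that plan $p$ has $R$ groups, each of at most $\lceil f_p/R\rceil$ packets.
4. **Transmit.** Run $R+N$ rounds. Each round activates pattern $s$ for $\lceil\tau_s/R\rceil$ slots and each singleton for $mN^2$ further slots. In round $j+l$, the node in position $l\ge0$ of a plan makes its transmissions for group $j$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and take $k$ and $\alpha$ from Theorem 2. The policy does not use $\lambda$. It plans a frame with a number of operations and max-weight calls that is polynomial in $N$, $\log m$ and the logarithm of the batch size. If*
$$\lambda\in\rho\cdot\mathrm{conv}\big(\Lambda_1\cup\alpha^{-1}\Lambda\big)\quad\text{for some }\rho<1,$$
*then the policy is stable, and the long-run average expected number of undelivered packets is at most $\mathrm{poly}(N,m,A_{\max})/(1-\rho)^2$.*

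The proof is in Appendix B. The policy therefore keeps the whole interior of the region of [1]. In the Example it supports at least $(1-o(1))/\varepsilon$ times the largest rate in that region. Under TDMA or without interference, max-weight calls are trivial, so all planning takes polynomial time.

## VI. Limits of Polynomial-Time Control

We use two standard hypotheses about deterministic algorithms for 3-CNF formulas with $M$ clauses.

- **ETH** [17]: satisfiability cannot be decided in time $2^{o(M)}$.
- **Gap-ETH** (due to Dinur and to Manurangsi and Raghavendra; see [15]): for some $\theta,\kappa>0$, no $O(2^{\kappa M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates more than $\theta M$ clauses.

**Theorem 4.** *Consider networks of Section II with one flow, TDMA, and $m\le N\ln N$.*

*(a) Under Gap-ETH, no polynomial-time algorithm approximates $\lambda^*$ within any factor $f(N)=o(\ln N)$.*

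*(b) Under ETH, none approximates it within $\ln N/(\ln\ln N)^{c_0}$ for large $N$, where $c_0$ is an absolute constant.*

The proof is in Appendix D, and uses a lemma from Appendix C. Theorem 2 approximates $\lambda^*$ within $\varepsilon\ln N+K_\varepsilon$ for every $\varepsilon>0$, so part (a) is sharp.

**Corollary 1.** *Assume Gap-ETH and let $f(N)=o(\ln N)$. On the networks of Theorem 4, no deterministic policy that uses $\mathrm{poly}(N,B)$ time per slot delivers every initial batch of $B$ packets within $f(N)B/\lambda^*+\mathrm{poly}(N)$ slots.*

**Proof.** Take $B$ equal to the additive polynomial and simulate the policy. By Theorem 1, the delivery time divided by $B$ lies between $1/\lambda^*$ and $(f(N)+1)/\lambda^*$. The simulation takes polynomial time because $1/\lambda^*\le Nm$. This contradicts Theorem 4(a). ∎

By (12) below, the policy of Section V meets this delivery bound with $f=2\alpha$.

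## VII. Discussions

### A. Sparse Networks

The hardness proof also shows that a large gain from several parents requires a large complete bipartite subgraph.

**Corollary 2.** *If the link graph has no $K_{t,t}$ subgraph, $t\ge2$, then $\Lambda\subseteq O(t\ln t)\,\Lambda_1$ for every $\mathcal S$.*

The proof is in Appendix C. For example, on planar link graphs the policies of [1] are within an absolute constant of $\Lambda$, whatever the degrees and rates.

### B. Limitations

The constants in Theorem 2 are very large, so the algorithm settles a question of complexity and is not meant for deployment. The policy is centralized. Its backlog bound is quadratic in $1/(1-\rho)$, whereas the virtual queue bound of [1] is linear on the smaller region $\Lambda_1$. We make no claim about fading or coding across packets.

## VIII. Conclusions

With static links and a max-weight routine, polynomial-time control can improve the worst-case logarithmic loss of single-parent accumulation by any constant factor in large networks. Under Gap-ETH, it cannot improve that loss by a factor that grows with the network.

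## Appendix A: Proof of Theorem 2

Auxiliary notation is local to each appendix. We prove the bound with $4\varepsilon$ in place of $\varepsilon$. Put
$$\zeta=\varepsilon^2/10^5,\qquad\beta=\zeta^2/100.$$
Let $k$ be the least power of two with $\ln k\ge192/(\beta\varepsilon)$, and put $\xi=\beta/k$. Let $\eta>0$ be a small constant, to be chosen in terms of $\varepsilon$, with $1/\eta$ an integer. Put $\gamma=\eta^2$.

Take a cheapest plan from $n$ to $c$, of cost $X$. If $X=0$, tracing contributors back from $c$ gives a path of length zero. So assume $X>0$. From now on we consider only nodes of this plan, and write $i\prec j$ if $i$ is listed before $j$.

Give node $i$ the *mass* $\mu_i=q_ix_i+X/N$. The total mass is at most $2X$. With the convention $\mu/0=\infty$, (1) gives
$$\sum_{i\prec w}\mu_i/\ell_{iw}\ge1\qquad(w\ne n).$$
Let $\delta(i,j)=D(i,j)$ if $i\preceq j$, and $\delta(i,j)=\infty$ otherwise. Then $\delta$ satisfies the triangle inequality, and $\delta(i,w)\le\ell_{iw}$ for $i\prec w$. For $t\ge0$ define
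$$B(v,t)=\{i:\delta(i,v)\le t\},\qquad F(v,t)=\mu\big(B(v,t)\setminus\{v\}\big),$$
$$I(v,t)=\min\Big\{1,\ \min_{w\in B(v,(1-\gamma)t)}\ \sum_{i\in B(v,t),\,i\prec w}\mu_i/\ell_{iw}\Big\}.$$
If $I(v,t)>0$, then $F(v,t)\ge X/N$ and $(1-\gamma)t<\delta(n,v)<\infty$. For such pairs with $t>0$, put
$$\Phi(v,t)=\frac{t\,I(v,t)}{F(v,t)}-\varepsilon\ln\frac{N F(v,t)}X .$$
This function is bounded above on each network.

**Lemma 3.** *If $\eta$ is small enough in terms of $\varepsilon$, then $\Phi\le g_0$ for a constant $g_0$ that depends only on $\varepsilon$ and $\eta$.*

The theorem follows from the lemma. Take $t=D(n,c)/2$, and assume $t>2X/\gamma$, since otherwise we are done. The ball $B(c,t)$ omits $n$. A link from a node outside it to a later node of $B(c,(1-\gamma)t)$ has length more than $\gamma t$. Hence $I(c,t)\ge1-2X/(\gamma t)>0$, and
$$g_0\ge\Phi(c,t)\ge\frac t{2X}-\frac1\gamma-\varepsilon\ln(2N).$$
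So $D(n,c)\le4\big(\varepsilon\ln(2N)+1/\gamma+g_0\big)X$, as required.

**Proof of Lemma 3.** Choose $(u,t^*)$ with $\Phi(u,t^*)>\sup\Phi-1$. Scaling all prices does not change the values of $\Phi$, so assume $t^*=1$. Put $g=I(u,1)/F(u,1)$, which is at least $\Phi(u,1)$. We derive a contradiction when $g$ is large. Below, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly over networks, when first $\eta$ is taken small and then $g$ large.

*Step 1: The extremal inequality.* Call $d(i)=\delta(i,u)$ the *level* of $i$. Put $\nu_i=\mu_i/F(u,1)$ on $B(u,1)\setminus\{u\}$, and $\nu_i=0$ elsewhere. From here on, mass means $\nu$, whose total is 1. Since $F(u,1)\le1/g\le1$, every node of positive mass has $q_i\le\nu_i$.

For $d(v)+t\le1-\gamma$, define
$$f(v,t)=\nu\big(B(v,t)\setminus\{v\}\big),\qquad E(v,t)=\max_{w\in B(v,(1-\gamma)t)}\ \sum_{i\notin B(v,t),\,i\prec w}\nu_i/\ell_{iw}.$$
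Every $w\in B(u,1-\gamma)$ has $\sum_{i\prec w}\nu_i/\ell_{iw}\ge g$. Therefore $I(v,t)\ge F(u,1)(g-E(v,t))$. If $E(v,t)<g$, the inequality $\Phi(v,t)\le\Phi(u,1)+1$ gives
$$t\,\big(g-E(v,t)\big)\le f(v,t)\,\big(g+1+\varepsilon\ln f(v,t)\big).\tag{5}$$

*Step 2: The mass is nearly uniform over levels.* Put $h=e^{-\eta g}$. For an integer $b$, *cell* $b$ is the set of levels $(bh,(b+1)h]$; write its mass as $hp_b$. Call the cell *inner* if $0\le bh<1-2\gamma$.

Let $M_b$ be the larger of 1 and the greatest average of $p$ over an interval of cells containing $b$. Put $\Delta=h\sum_b(p_b-1)^+\le1$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. This gives the usual maximal inequality
$$h\cdot\#\{b:M_b>1+A\}\le2\Delta/A\qquad(A>0).\tag{6}$$

For an inner cell $b$, let $u_b$ be the first node of $B(u,bh)$ in the plan. Every node before $u_b$ has level above $bh$. So the nodes of $B(u_b,h)\setminus\{u_b\}$ lie in cell $b$. We call them its *regular* nodes.

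Let $v\in B(u_b,h)$ and $h\le t\le\gamma/2$. Consider a term $\nu_i/\ell_{iw}$ in the definition of $E(v,t)$, and put $z_i=d(i)-bh$. Then $z_i>0$, and the triangle inequality gives
$$\ell_{iw}\ge\max\{\gamma t,\ z_i-2t\}.$$
For $z\ge h$, the nodes with $0<z_i\le z$ have mass at most $2M_bz$. Hence, for each $w$,
$$\sum_{z_i\le4t}\frac{\nu_i}{\ell_{iw}}\le\frac{8M_b}\gamma,\qquad\sum_{z<z_i\le2z}\frac{\nu_i}{\ell_{iw}}\le8M_b\quad(z\ge4t).\tag{7}$$
At most $\eta g/\ln2$ dyadic ranges are needed to reach level 1. So $E(v,t)\le12\eta gM_b$ for large $g$. Since $\ln f\le0$, (5) yields
$$f(v,t)\ge(1-e_b)\,t,\qquad e_b=\min\{1,13\eta M_b\}.\tag{8}$$
(If $E(v,t)\ge g$, then $e_b=1$ and (8) is trivial.) In particular, the regular nodes of cell $b$ have mass at least $(1-e_b)h$.

Summing (6) over $A=1,2,4,\dots$ gives
$$h\sum_{b:\,M_b>2}e_b=O\big(\Delta\,\eta\ln(1/\eta)\big).$$
The other cells have $e_b\le26\eta$. Thus
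$$\Delta=1-h\sum_b\min\{p_b,1\}\le2\gamma+h\sum_{b\text{ inner}}e_b=O\big(\eta\ln(1/\eta)\big).$$
Substituting this back gives
$$h\sum_{b:\,M_b>2}e_b=o(1)\cdot\eta.\tag{9}$$
Call an inner cell *good* if $M_b\le1+\sqrt\eta$, and call its regular nodes good. By (6), the other inner cells have total width $o(1)$. By (8), the good nodes have mass $1-o(1)$.

*Step 3: Many nodes are fed from far away.* Put $t_0=h/\gamma$. Call a regular node $v$ *loud* if $E(v,t_0)>\varepsilon\eta g/4$. Call an inner cell loud if all its regular nodes are loud.

Let $t_0P_b$ be the mass of cells $b,\dots,b+1/\gamma$. Then $h\sum_bP_b\le1+\gamma$. Also $f(v,t_0)\le t_0P_b$ for $v\in B(u_b,h)$, so (8) gives $P_b\ge1-e_b$ for every inner cell.

If an inner cell is not loud, apply (5) to one of its regular nodes $v$ that is not loud. Either $f(v,t_0)\ge2t_0$, or $\ln f(v,t_0)\le-\eta g+\ln(2/\gamma)$. In both cases, for large $g$,
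$$P_b\ge\frac{1-\varepsilon\eta/4}{1-3\varepsilon\eta/4}\ge1+\frac{\varepsilon\eta}2 .$$
Let $W\ge1-2\gamma$ and $L$ be the total widths of the inner cells and the loud cells. Summing and using (9),
$$1+\gamma\ge W+(W-L)\frac{\varepsilon\eta}2-26\eta L-o(1)\cdot\eta.$$
Since $\gamma=\eta^2$, this forces $L\ge\varepsilon/54$. By Step 2, the nodes that are both good and loud have mass at least $\varepsilon/60$.

*Step 4: Choosing a scale and a window.* For each such node $v$, let $w(v)\in B(v,t_0)$ attain $E(v,t_0)$. Consider the scales $\sigma=k^{-j}$, with $j$ an integer, that lie in $[gh,\gamma/8]$. There are at most $\eta g/\ln k$ of them. At each, $t_0/\sigma=o(1)$ and $\sigma/k\ge4t_0$.

Measure $z_i$ from the cell of $v$. The *band* of $v$ at scale $\sigma$ consists of the nodes $i\prec w(v)$ with $\sigma/k<z_i\le\sigma$. Put
$$U_\sigma(v)=\sum_{i\text{ in the band}}\nu_i/\ell_{i,w(v)}.$$
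By (7), $U_\sigma(v)\le24\ln k$. Also by (7), the nodes in no band contribute $O(1/\gamma+\ln(gk/\gamma))$ to $E(v,t_0)$. So $\sum_\sigma U_\sigma(v)\ge\varepsilon\eta g/8$ for large $g$.

Call $v$ *useful* at $\sigma$ if $U_\sigma(v)\ge(\varepsilon/16)\ln k$. The last two bounds show that $v$ is useful at no fewer than $(\varepsilon/384)\,\eta g/\ln k$ scales. Hence at some scale $\sigma$, which we now fix, the useful nodes have mass at least $\varepsilon^2/(60\cdot384)\ge4\zeta$.

Consider the windows of levels $(j\sigma,(j+2)\sigma]$ for $0\le j<1/\sigma$. Let $G_j$ be the useful mass in the lower half of window $j$. Let $H_j$ be the mass in the window that is not good. Choose $\omega=o(1)$, $\omega>0$, with $\sum_jH_j\le\omega^2$. Then $\sum_j(G_j-H_j/\omega)\ge2\zeta$, so some window has
$$G_j\ge2\zeta\sigma,\qquad H_j\le\omega G_j.$$
Fix this window. It contains a good node, so its total mass is at most $3\sigma$.

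*Step 5: Distances in the window follow levels.* Let $v$ be good and lie in cell $b$. Let $t\le3\sigma$ be a positive multiple of $\xi\sigma$. The levels $(bh,(b+1)h+t]$ have mass at most $(1+\sqrt\eta)(t+2h)$. They contain $B(v,t)\setminus\{v\}$, whose mass is at least $(1-26\eta)t$ by (8). So the mass at these levels outside $B(v,t)$ is $o(1)\cdot\sigma$.

There are at most $3/\xi$ values of $t$. Hence, apart from mass $o(1)\cdot\sigma$, every $v'$ in the window with $d(v')\ge d(v)$ satisfies
$$\delta(v',v)\le d(v')-d(v)+\xi\sigma.\tag{10}$$

*Step 6: Sampling a $k$-relay.* Draw $k$ nodes independently from the window, with probabilities proportional to mass. With probability $1-o(1)$, all are good and every pair with $d(v')\ge d(v)$ satisfies (10).

A given sample is a useful node $v$ in the lower half with probability at least $2\zeta/3$. Condition on such a $v$. Its band lies in the window, at levels above $d(v)$. Let $Z$ be the sum of $\xi\sigma/\ell_{i,w(v)}$ over the other samples $i$ that fall in the band. Then
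$$\mathbb EZ\ge(k-1)\,\xi\sigma\,\frac{U_\sigma(v)}{3\sigma}\ge\frac{\beta\varepsilon\ln k}{96}\ge2 .$$
Links from the band have length at least $\sigma/(2k)$, so each term is at most $2\beta$. Chebyshev's inequality gives $\Pr(Z<1)\le4\beta\le1/4$.

The levels $[d(v),d(v)+\zeta\sigma/(4k)]$ have mass at most $\zeta\sigma/(2k)$. So they contain another sample with probability at most $1/4$.

Call a sample a *skip* if it is useful, lies in the lower half, has $Z\ge1$, and has no other sample in those levels. Each sample is a skip with probability at least $\zeta/3$. Hence some outcome has at least $\zeta k/4$ skips, has only good samples, and satisfies (10) for all pairs.

Order these samples as $v_1,\dots,v_k$ by decreasing level. Let $x_l$ be the least element of $\mathcal X$ that is at least $\min\{\xi\sigma/q_{v_l},m\}$. A good node has price at most $2h$, so $q_{v_l}x_l\le2\xi\sigma+2h$. Moreover,
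$$x_lr_{v_lw}\ge\min\{1,\ \xi\sigma/\ell_{v_lw}\}\quad\text{for every }w.$$
Put $w_j=w(v_j)$ if $v_j$ is a skip, and $w_j=v_{j-1}$ otherwise. Since $Z\ge1$ at skips, $v_1$ is not a skip and we obtain a $k$-relay.

A skip has $D(w_j,v_j)\le t_0$, while $d(v_{j-1})-d(v_j)\ge\zeta\sigma/(4k)$. The other steps obey (10). Lemma 2 therefore gives
$$D(v_1,v_k)\le d(v_1)-d(v_k)-\frac{\zeta^2\sigma}{16}+3\beta\sigma+k(2h+t_0)<d(v_1)-d(v_k).$$
But (10) shows that $\delta(v_1,v_k)$ is finite, so it equals $D(v_1,v_k)$. The triangle inequality then gives $D(v_1,v_k)\ge d(v_1)-d(v_k)$, a contradiction. ∎

## Appendix B: Proof of Theorem 3 and of Sufficiency in Theorem 1

Put
$$\widehat T(b)=\max_{q\in\mathcal Q}\sum_{n,c}b_n^c\min\{C^1_{nc}(q),\ \alpha C_{nc}(q)\}.$$
This function is convex and positively homogeneous, and $\widehat T\le\min\{T_1,\alpha T\}$. So the hypothesis gives $\widehat T(\lambda)\le\rho$. Since $\mathcal Q\subseteq[0,1]^N$, the function is $Nm$-Lipschitz in the $\ell_1$ norm.

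*Planning.* For an integer $Z$, consider the following system in $(q,z)$:
$$q\in\mathcal Q,\qquad\sum_{n,c}b_n^cz_{nc}\ge Z,\qquad z_{nc}\le q\cdot x^p\ \text{ for all plans }p:n\to c.\tag{11}$$
Given a routine that accepts a point or returns a violated constraint, the ellipsoid method ends in polynomial time with an accepted point or with an infeasible set of returned constraints [12, Ch. 6].

Our routine checks $q\ge0$ and the second condition directly. It checks the pattern constraints by a max-weight call, and checks the plans supplied by Lemma 2. If it accepts a point, then Lemma 2 and Theorem 2 give $Z\le\widehat T(b)$.

Bisection on $[0,Nm\|b\|_1+1]$ finds a $Z$ for which the run proves infeasibility while the run for $Z-1$ accepts. By duality, (2) restricted to the polynomially many plans and patterns returned for $Z$ has value less than $Z\le\widehat T(b)+1$. We take a basic optimal solution of this restricted program.

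*Frame length.* In one round, node $i$ needs at most
$$\sum_p\lceil f_p/R\rceil x_i^p\le\sum_{s\ni i}\tau_s/R+mN^2$$
slots, and the round provides them. When its turn comes for a group, all earlier nodes of the plan have sent that group, so it has decoded by (1). Thus the whole batch is delivered.

With $V=\sum_s\tau_s$, the frame has length at most $(R+N)(V/R+2mN^3)$. This is at most
$$\widehat T(b)+\mathrm{poly}(N,m)\sqrt{\widehat T(b)+1}.\tag{12}$$

*Backlog.* Let $L_j\ge1$ be the length of frame $j$, and condition on the history at its start, which determines $L_j$. The next batch $b$ consists of the arrivals in $L_j$ slots. So the root mean square of $\|b-L_j\lambda\|_1$ is at most $N^2A_{\max}\sqrt{L_j}$.

The Lipschitz bound, (12) and Minkowski's inequality now give, for some $K=\mathrm{poly}(N,m,A_{\max})$,
$$\mathbb E[L_{j+1}^2\mid\text{history}]\le\big(\rho L_j+K\sqrt{L_j}\big)^2\le\rho L_j^2+\frac{K^2L_j}{1-\rho}.$$
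Let $J$ index the frame containing slot $t-1$. The event $\{j<J\}$ is known at the start of frame $j$, and $\sum_{j<J}L_j\le t$. The first frame has length 1. So $S=\mathbb E\sum_{j\le J}L_j^2$, which is finite because arrivals are bounded, satisfies
$$S\le1+\rho S+\frac{K^2t}{1-\rho}.$$
During frame $j$, at most $N^2A_{\max}(L_{j-1}+L_j)$ packets are present. The expected backlog summed over $t$ slots is therefore at most $2N^2A_{\max}S$. Its long-run average is at most $2N^2A_{\max}K^2/(1-\rho)^2$.

A queue with bounded arrivals and finite average expected backlog has backlog $o(t)$ almost surely [19, Thm. 2.8]. This gives stability and proves Theorem 3.

If Step 2 solves (2) exactly, the same argument applies with $T$ in place of $\widehat T$. Every $\lambda$ with $T(\lambda)<1$ is then stabilized, which completes Theorem 1. ∎

## Appendix C: Networks without Large Bicliques

**Lemma 4.** *Let $t\ge2$ and $0=y_0<\dots<y_J=Y$. Call $(y_{j-1},y_j]$ gap $j$. Let finitely many senders $i$ have locations $a_i$ and weights $\mu_i>0$, with total weight $X$. Let $H$ be a random bipartite graph between senders and gaps that never contains $K_{t,t}$, and in which $ij$ can be an edge only if $a_i\le y_{j-1}$. If*
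$$\sum_{i:\,a_i\le y_{j-1}}\Pr(ij\in H)\,\frac{\mu_i}{y_j-a_i}\ge1\quad\text{for every }j,$$
*then $Y=O(t\ln t)\,X$.*

**Proof.** Give gap $j$ the location $y_j$ and the weight $\Delta_j=y_j-y_{j-1}$. Senders and gaps together are called *objects*. Write $w_o$ for the weight of object $o$, and $W=X+Y$ for the total. Put $h_0=\lceil Kt\ln t\rceil\ge9$, where $K$ is a large absolute constant.

*Discarding gaps.* First, discard each gap that lies in a closed interval whose sender weight exceeds $1/(16h_0)$ times its length. Choosing a subcover with overlap at most two shows that these gaps have total length at most $32h_0X$.

Next, let $n_h(y)$ count the objects $o$ located within $2^{h+3}w_o$ of $y$. Then $\int n_h=2^{h+4}W$. Put $P_h=h^22^{h+4}$. Discard a gap if, for some integer $h\ge h_0$, we have $n_h>P_h$ throughout the gap. These gaps have total length at most $\sum_{h\ge h_0}W/h^2\le W/8$.

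Give edge $ij$ the *value* $\mu_i\Delta_j/(y_j-a_i)$. By hypothesis, the length of the kept gaps is at most the expected total value of their edges. We bound this value for each outcome of $H$, ignoring all edges at discarded gaps.

Call the end of an edge with greater weight *heavy* and the other end *light*, breaking ties arbitrarily. The edge has *depth* $h$ if
$$2^h\le\frac{y_j-a_i}{\max\{\mu_i,\Delta_j\}}<2^{h+1}.$$
The first discarding rule ensures $h\ge0$. The value of the edge is at most $2^{-h}$ times the weight of its light end.

*Depths below $h_0$.* At each depth $h$, the edges with heavy end at gap $j$ have value at most $\Delta_j/(8h_0)$, by the first rule. The edges with heavy end at sender $i$ have value at most $2\mu_i$, because their gaps lie in $[a_i,a_i+2^{h+1}\mu_i]$. These depths contribute at most $Y/8+2h_0X$.

*Depths $h\ge h_0$.* Fix $h$, and fix which side is heavy. Consider a set of $t$ heavy ends with a common light neighbor, and let $o$ be its lightest member.

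The gap of the edge from $o$ to that neighbor contains a point $y$ with $n_h(y)\le P_h$. This point is within $2^{h+1}w_o$ of $o$. We fix one such $y$ for each $o$. Any other member $o'$ is within $2^{h+2}w_{o'}$ of $o$, through the common neighbor, and so is counted by $n_h(y)$. Hence $o$ is the lightest member of at most $P_h^{t-1}/(t-1)!$ such sets.

Each set has at most $t-1$ common light neighbors, each of weight at most $w_o$. If $d_v$ is the degree of the light end $v$ among the edges under consideration, then
$$\sum_vw_v\binom{d_v}t\le\frac{(t-1)P_h^{t-1}}{(t-1)!}\,W.$$
Since $\binom dt\ge((d-t+1)^+)^t/t!$ and $t^{2/t}\le3$, Hölder's inequality gives
$$\sum_vw_vd_v\le\big(t+3P_h^{1-1/t}\big)W.$$
Counting both choices of the heavy side, depth $h$ has value at most $(2t\,2^{-h}+96h^22^{-h/t})W$. The sum over $h\ge h_0$ is $O(t^3)\,2^{-h_0/(2t)}W$, which is at most $W/8$ for large $K$.

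Adding the discarded and kept lengths gives $Y\le34h_0X+Y/8+W/4$. So $Y\le55h_0X$. ∎

**Proof of Corollary 2.** Fix prices and a cheapest plan from $n$ to $c$, and assume $C^1_{nc}(q)>0$. Let $a_i$ be the shortest-path distance from $n$ to $i$, and put $\mu_i=q_ix_i$. Let $y_1<\dots<y_J$ be the successive positive record values of $a_i$ along the plan, attained at nodes $v_1,\dots,v_J$.

Join $i$ to gap $j$ if $i$ precedes $v_j$ and is linked to it. Then $a_i\le y_{j-1}$ and $r_{iv_j}\le q_i/(y_j-a_i)$, so $\mu_i>0$ and (1) gives the hypothesis of Lemma 4. Thus $C^1_{nc}(q)\le y_J=O(t\ln t)\,C_{nc}(q)$. Now apply (3). ∎

## Appendix D: Proof of Theorem 4

Take a formula with $M$ clauses. Either it is satisfiable, or every assignment violates more than $\theta M$ clauses, where $\theta\in(0,1)$ is fixed. Implied constants may depend on $\theta$. Let $p\le1/2$ be a parameter, rounded so that $pM$ is an integer.

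*Clause sets.* Put $Q=\lfloor\exp(\theta^2p^3M/8)\rfloor$. We choose sets $S_1,\dots,S_Q$ of $pM$ clauses each, with pairwise intersections of size at most $(1+\theta/4)p^2M$.

By Hoeffding's inequality for sampling without replacement [20], a random set violates this bound against a fixed set with probability at most $\exp(-\theta^2p^3M/8)$. So the sets can be chosen one at a time by exhaustive search, in time $2^{O(pM\ln(1/p))}\mathrm{poly}(M)$.

Put $t_0=\lceil4/(\theta p)\rceil$. By the Cauchy–Schwarz inequality, the fraction of clauses covered by any $t_0$ of the sets is at least
$$\frac{(t_0p)^2}{t_0p+(1+\theta/4)(t_0p)^2}\ge1-\frac\theta2.\tag{13}$$

*The network.* There are layers $0,\dots,Q+1$. For $1\le i\le Q$, layer $i$ has one node for each assignment to the variables of $S_i$ that satisfies all of $S_i$. If a layer is empty, the formula is unsatisfiable and we stop. Layer 0 is the origin and layer $Q+1$ is the destination. Both carry the empty assignment.

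Put $a=\lfloor\frac12\ln Q\rfloor$. Nodes in layers $i\ne j$ are linked at rate $1/(a|i-j|)$ if their assignments agree on shared variables. There are no other links. Then
$$Q+2\le N\le8^{pM}Q+2,\qquad m=a(Q+1)\le N\ln N.$$
Under TDMA, $1/\lambda^*$ is the least number of slots in a plan.

*Satisfiable case.* In each layer, take the restriction of one satisfying assignment. Let the origin send $a\lceil\sqrt Q\rceil$ times and each chosen relay send once. Layers $j\le\lceil\sqrt Q\rceil$ decode from the origin. A later layer $j$ collects at least $(\ln j)/a\ge1$ from the earlier relays. Hence $1/\lambda^*\le2Q$.

*Unsatisfiable case.* We first show that there are no two groups of $t_0$ relays, each group from distinct layers, with all links between the groups present. Otherwise, by (13), at least $(1-\theta)M$ clauses are covered by both groups. A variable of such a clause is assigned in both groups, and all its values agree because all links are present. These values satisfy all those clauses, a contradiction.

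Now take any plan, with $X_0$ slots in total. Let $v_1,\dots,v_J$ be the nodes after the origin whose layer exceeds that of all earlier nodes. Their layers are $y_1<\dots<y_J=Q+1$.

Regard each layer $i$ that transmits as a sender at location $i$. Its weight $\mu_i$ is its total number of slots divided by $a$. In each such layer, choose one node with probability proportional to its slot count. Join $i$ to gap $j$ if $i\le y_{j-1}$ and the chosen node is linked to $v_j$.

Condition (1) at $v_j$ gives the sum condition of Lemma 4. Allowing for the origin and destination, the graph never contains $K_{t,t}$ with $t=t_0+1$. Therefore
$$Q+1\le O(t\ln t)\,X_0/a.$$
The bounds on $\lambda^*$ in the two cases thus differ by a factor
$$\Omega\big(a/(t\ln t)\big)=\Omega(p^5M).\tag{14}$$
Building the network and running a polynomial-time algorithm on it takes time $2^{O(pM\ln(1/p))}\mathrm{poly}(M)$.

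*Part (a).* Given a polynomial-time algorithm with factor $f(N)=o(\ln N)$, choose a constant $p$ small enough that the total time is $O(2^{\kappa M})$. Since $\ln N=\Theta(M)$, we have $f(N)=o(M)$. This is below (14) for large $M$, so the algorithm separates the two cases and contradicts Gap-ETH.

*Part (b).* Dinur's PCP theorem [18] maps a formula with $M_0$ clauses, in polynomial time, to a gap instance with constant $\theta$ and $M=O(M_0\ln^{c_1}M_0)$ clauses. By repeating clauses we may assume $M=\Theta(M_0\ln^{c_1}M_0)$.

Take $p=(\ln M_0)^{-c_1-1}$. The total time is $2^{o(M_0)}$, and (14) is $\Omega(M/(\ln M)^{5c_1+5})$. Since $\ln N\le M$ for large $M$, the factor $\ln N/(\ln\ln N)^{c_0}$ with $c_0=5c_1+6$ is smaller than this. An algorithm with that factor would contradict ETH. ∎
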